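# Sampled Error Feedback Makes Biased Compression Scale with the Number of Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback lets SGD work with any compressor that keeps a $\delta$-fraction of the energy of its input. Existing guarantees for this class need at least order $1/(\delta\epsilon^2)$ rounds to reach an $\epsilon$-stationary point, however large the number of workers $n$ is. We give a counterexample in which gradient noise costs the standard methods a further logarithmic factor.

We then remove both obstacles. Each worker runs the error-feedback recursion locally and transmits one randomly chosen step of it. For arbitrary compressors and heterogeneous smooth non-convex losses, the resulting method needs
$$O\Big(\frac{1}{\epsilon^2}+\frac{\sigma^2}{n\epsilon^4}+\frac{\sigma}{\sqrt{\delta n}\,\epsilon^3}+\frac{1}{\delta\sqrt n\,\epsilon^2}\Big)$$
rounds, each with one stochastic gradient and one compressed message per worker. Every term that involves $\delta$ decreases with $n$. The price is extra local calls to the compressor. The rate is new even for unbiased compressors, and we prove a matching lower bound for linear-span methods under mean-square smoothness of the workers' losses.

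## 1 Introduction

When a model is trained on many machines, sending gradients can take longer than computing them. A common remedy is to send only the signs of a gradient, or only its largest entries. Such operators are biased. The property they share, after scaling, is that they are *$\delta$-compressors*: $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\delta)\|x\|^2$.

Karimireddy, Rebjock, Stich and Jaggi (2019) showed that this property suffices for non-convex optimization if the compression error is carried forward:
$$p_t=\gamma g_t+e_t,\qquad x_{t+1}=x_t-\mathcal C(p_t),\qquad e_{t+1}=p_t-\mathcal C(p_t).\tag{EF-SGD}$$
Their main theorem concerns one worker, an $L$-smooth $f$ with $f(x_0)-\inf f\le f_0$, and stochastic gradients with $\mathbb E\|g_t\|^2\le G^2$. It gives
$$\min_{t\le T}\mathbb E\|\nabla f(x_t)\|^2=O\Big(\frac{f_0}{\gamma T}+\gamma LG^2+\frac{\gamma^2L^2G^2}{\delta^2}\Big).$$

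Later work treats $n$ workers minimizing $f=\frac1n\sum_if_i$. In one *round*, each worker computes one stochastic gradient of variance at most $\sigma^2$ and sends one compressed message, and the server replies with a broadcast. The goal is an *$\epsilon$-stationary point*, meaning $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$. The best bound we know of for general $\delta$-compressors is, up to a logarithmic factor,
$$\frac{Lf_0\sigma^2}{n\epsilon^4}+\frac{Lf_0}{\delta\epsilon^2}\tag{1}$$
rounds (Huang et al., 2022). The same paper proves that (1) is a lower bound when the compressor is applied once per message. The second term does not improve with $n$, so it dominates once there are enough workers.

**Sampled error feedback.** Error feedback splits a vector into about $1/\delta$ pieces and sends them in order. All workers may postpone the same information, and then averaging does not help. We let each worker compute the pieces locally and send a random one, reweighted (Algorithm 1). The message is still a single output of $\mathcal C$ times a scalar. For top-$k$ it has $k$ entries, and for the scaled sign it has $d$ signs and one number.

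> **Algorithm 1: Sampled compressor $\mathcal U(p)$**
>
> 1. Let $q=\sqrt{1-\delta}$ and $r_0=p$. Draw $J\ge0$ with $\Pr[J=j]=\pi_j:=(1-q)q^j$.
> 2. **For** $j=0,\dots,J$:
>    - $c_j:=$ orthogonal projection of $r_j$ onto $\operatorname{span}\{\mathcal C(r_j)\}$ ▷ *compress*
>    - $r_{j+1}:=r_j-c_j$ ▷ *keep the error*
> 3. **Return** $c_J/\pi_J$.

**Our contributions.**

1. We show that linear-span methods with one compressor call per message cannot attain (1). A logarithmic factor is unavoidable for them (Theorem I).
2. We prove that Algorithm 1 turns any $\delta$-compressor into an unbiased one with relative variance at most $4/\delta$. The workers' errors are uncorrelated even if their compressors are deterministic or share randomness (Lemma 2).
3. Our main result is a single-loop method with batch size one that replaces $1/\delta$ in (1) by $1+\frac1{\delta\sqrt n}+\frac{\sigma}{\epsilon\sqrt{\delta n}}$ (Theorem II). Up to constants and a start-up cost, this is never worse than (1) and is better by up to a factor $\sqrt n$. It needs no uniform bound on the gradients or on their dissimilarity.
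4. We prove that this rate is optimal among linear-span methods with any fixed budget of local compressor calls (Theorem III).

## 2 Significance and Related Work

The table gives the number of rounds in units of $Lf_0/\epsilon^2$ when every $f_i$ is $L$-smooth. Here and below $B=\sigma^2/\epsilon^2$. Constants and start-up costs are omitted. For an unbiased compressor, $1/\delta$ stands for its relative second moment.

| Method | Compressors | Rounds |
|---|---|---|
| EF-SGD, $n=1$ (Karimireddy et al., 2019) | any | $G^2/\epsilon^2+G/(\delta\epsilon)$ |
| EF-SGD, $n=1$ (Stich and Karimireddy, 2020) | any | $B+1/\delta$ |
| EF21-SGD2M (Fatkhullin et al., 2023) | any | $B/n+(B/\delta^2)^{1/3}+1/\delta$ |
| NEOLITHIC, bounded dissimilarity (Huang et al., 2022) | any | $B/n+1/\delta$, up to a logarithm |
| M4 (Begunov and Tyurin, 2026) | independent, unbiased | $1+B/n+(B/(\delta^2n))^{1/3}+1/(\delta\sqrt n)$ |
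| **Theorem II** | **any** | $1+B/n+(B/(\delta n))^{1/2}+1/(\delta\sqrt n)$ |

**Relation to error feedback.** The mechanism is due to Seide et al. (2014) and was analysed for strongly convex losses by Stich et al. (2018). EF21 (Richtárik et al., 2021), its momentum variants (Fatkhullin et al., 2023) and EControl (Gao et al., 2024) handle heterogeneous workers. NEOLITHIC (Huang et al., 2022; He et al., 2023a) compresses residuals repeatedly, as Algorithm 1 does, but transmits all of them. We borrow double momentum from Fatkhullin et al. and damped feedback from Wu et al. (2018) and Gao et al.

**Relation to unbiased compression.** Independent unbiased compressors are known to benefit from more workers. Learned shifts go back to DIANA (Mishchenko et al., 2019). The term $1/(\delta\sqrt n)$ appears in MARINA (Gorbunov et al., 2021) and DASHA (Tyurin and Richtárik, 2023). Iosub and Levy (2026) use double momentum with unbiased compression for convex losses.

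When all workers have the *same* loss, Tyurin et al. (2024) obtain the term $(B/(\delta n))^{1/2}$, together with a lower bound. For different losses, Begunov and Tyurin (2026) obtain $(B/(\delta^2n))^{1/3}$ and note that this is worse. Their method also compresses the broadcast, and the table shows their bound with a free broadcast. Theorem II closes the gap between the two cases, gaining up to a factor $n^{1/6}$.

**Removing bias.** Horváth and Richtárik (2021) correct a biased compressor with a second, unbiased one. Closest to Algorithm 1 is the multilevel estimator of Zukerman et al. (2025). It samples the difference between two consecutive members of a family of compressors that ends in the identity. For top-$k$, both constructions sample a block of sorted coordinates. Their rates have the compression variance in the leading term.

Lemma 2 needs only one black-box compressor, always keeps its message format, and bounds the variance by $\delta$ alone. Its ingredients are classical: randomized telescoping (McLeish, 2011; Rhee and Glynn, 2015) and the projection step of matching pursuit (Mallat and Zhang, 1993).

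**Lower bounds.** We use a chain function in the manner of Carmon et al. (2020) and Arjevani et al. (2023), from which the compression-free terms of Theorem III are known. Its links are divided among workers as in Arjevani and Shamir (2015), Huang et al. (2022) and He et al. (2023b). Those arguments track which coordinates are non-zero. Ours tracks how well the next coordinate can be separated from noise, which lets us allow repeated compressor calls.

## 3 Counterexamples for Standard Error Feedback

We start with a simple example in which additional workers are useless.

**Counterexample 1.** Suppose every worker has the constant gradient $(1,\dots,1)\in\mathbb R^d$ and runs EF-SGD with top-1, so that $\delta=1/d$. All workers send the same message in every round. After $t$ rounds at most $t$ coordinates have moved, for any $n$. If each worker sent a random coordinate scaled by $d$, one round would give relative mean squared error below $d/n$.

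To go beyond one algorithm we need a class of methods.

**Definition (Span methods).** Let $x_0=0$. Worker $i$ holds a subspace $S^i$, initially $\{0\}$. A round has two phases.

1. Each worker queries one stochastic gradient at a point of $S^i$ and adds the answer to $S^i$.
2. In turn, each worker calls $\mathcal C$ one or more times on vectors of $S^i$, adding each answer to $S^i$. The last answer is its message and is added to every $S^k$.

The output is any vector of $S^1+\dots+S^n$. All choices may be random and may depend on the whole history, so scalars are communicated for free. The method has *budget $N$* if each worker makes at most $N$ calls per round in expectation. It is *single-call* if each worker makes exactly one.

EF-SGD, the EF21 variants, EControl and NEOLITHIC are single-call span methods when all their messages are compressed.

**Counterexample 2.** Suppose the useful part of a gradient is $\epsilon u$ for a unit vector $u$, and it comes with orthogonal noise of size $\sigma\gg\epsilon$. A compressor may delete the $u$-component whenever it carries at most half of the energy. The worker must therefore first work off the noise, and one call removes only an $O(\delta)$-fraction of its energy. This takes about $\delta^{-1}\log(1+\delta B)$ rounds, during which no message has any component along $u$.

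Repeating this along a chain gives the following theorem.

**Theorem I (Single-call methods lose a logarithm).** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $\delta\le1/4$, $\sigma>0$ and $\epsilon^2\le cLf_0$. There exist $L$-smooth $f_1,\dots,f_n$ with $f(0)-\inf f\le f_0$ and $\|\nabla f_i\|^2\le Lf_0/c$, unbiased stochastic gradients of variance at most $\sigma^2$, and a $\delta$-compressor, on which every single-call span method needs at least*
$$c\,\frac{Lf_0}{\delta\epsilon^2}\log\Big(1+\frac{\delta\sigma^2}{\epsilon^2}\Big)$$
*rounds to find an $\epsilon$-stationary point.*

**Remark 1.** The two terms of (1) are equal at $B=n/\delta$. There Theorem I exceeds (1) by a factor of order $\log(1+n)$. So the logarithmic gap between NEOLITHIC and (1) cannot be removed within this class of methods.

## 4 Convergence of Sampled Error Feedback

Algorithm 2 is our method. A bar denotes an average over the workers.

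> **Algorithm 2: SEF-SGD (SGD with sampled error feedback)**
>
> **Input:** $x_0$, step size $\gamma$, rates $\alpha,\beta,\rho\in(0,1]$. Set $m^i_{-1}=b^i_0=e^i_0=h_0=v_{-1}=0$.
>
> **For** $t=0,\dots,T-1$, each worker $i$ draws a stochastic gradient $g^i_t$ at $x_t$ and computes:
>
> 1. $m^i_t:=(1-\beta)m^i_{t-1}+\beta g^i_t$ ▷ *momentum*
> 2. $s^i_t:=m^i_t-v_{t-1}-b^i_t$ ▷ *subtract the predictable part*
> 3. $p^i_t:=s^i_t+\rho e^i_t$, and sends $\Delta^i_t:=\mathcal U(p^i_t)$ ▷ *correct and compress*
> 4. $e^i_{t+1}:=e^i_t+s^i_t-\Delta^i_t$ and $b^i_{t+1}:=b^i_t+\alpha s^i_t$ ▷ *update error and baseline*
>
> The server then computes:
>
> 5. $v_t:=v_{t-1}+\beta(h_t+\bar\Delta_t)$ and $h_{t+1}:=h_t+\alpha\bar\Delta_t$
> 6. $x_{t+1}:=x_t-\gamma v_t$, and broadcasts $v_t$

The variance of $\mathcal U$ scales with the squared norm of its input, so the method keeps this input small. Momentum reduces the noise. Subtracting $v_{t-1}$ removes what the workers have in common, and the baseline $b^i_t$ removes what is particular to worker $i$.

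**Assumption A (Compressor).** For some $\delta\in(0,1]$ and all $x$, $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\delta)\|x\|^2$. Successive calls use fresh random seeds. The seeds of the $j$-th calls of different workers in a round may be arbitrarily dependent.

The indices $J$ are drawn independently of each other and of everything else. The analysis rests on the following lemma.

**Lemma 2 (Sampling removes the bias).** *Under Assumption A, for every $p$,*
$$\mathbb E[\,\mathcal U(p)\mid\text{the seeds of }\mathcal C\,]=p\quad\text{a.s.},\qquad \mathbb E\|\mathcal U(p)\|^2\le\frac4\delta\|p\|^2 .$$
*The expected number of calls to $\mathcal C$ is at most $2/\delta$.*

The bound is tight up to the factor 4. Indeed, any 1-sparse unbiased estimate $U$ of $p=(1,\dots,1)$ has $\mathbb E\|U\|^2=\mathbb E\|U\|_1^2\ge d\|p\|^2$.

**Assumption B (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz, $f(x_0)-\inf f\le f_0$, and for all $x,y$,
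$$\frac1n\sum_i\|\nabla(f_i-f)(x)-\nabla(f_i-f)(y)\|^2\le H^2\|x-y\|^2 .$$

The constant $H^2$ is the Hessian variance of Szlendak et al. (2022). If $f_i$ is $L_i$-smooth, one can take $H^2=\frac1n\sum_iL_i^2$. If all $f_i$ are equal, one can take $H=0$. We also write $\zeta^2=\frac1n\sum_i\|\nabla f_i(x_0)-\nabla f(x_0)\|^2$, which involves only the starting point.

**Assumption C (Variance).** Given the past, the $g^i_t$ are independent across workers, with mean $\nabla f_i(x_t)$ and variance at most $\sigma^2$.

**Theorem II (Non-convex convergence of SEF-SGD).** *Let Assumptions A–C hold, let $\omega=4/\delta$, and let $0<\beta\le\min\{1,\frac n{256\omega}\}$. Run Algorithm 2 with*
$$\rho=\frac1{4\omega},\qquad\alpha=\max\{\rho,\sqrt{\rho\beta}\},\qquad\frac1\gamma=\frac{6L}\beta+\frac{32\,\omega H}{\sqrt n}.$$
*Then for every $T\ge1$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le\frac{156Lf_0}{\beta T}+\frac{8\beta\sigma^2}n+\frac{18432\,\omega\beta^2\sigma^2}n+\frac{64\,\omega(Hf_0+\zeta^2)}{\sqrt n\,T}.$$
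*For $\beta=\min\big\{1,\frac n{256\omega},(\frac{nLf_0}{\sigma^2T})^{1/2},(\frac{nLf_0}{\omega\sigma^2T})^{1/3}\big\}$, the right side is*
$$O\bigg(\sqrt{\frac{Lf_0\sigma^2}{nT}}+\Big(\frac{Lf_0\sigma}{\sqrt{\delta n}\,T}\Big)^{2/3}+\Big(1+\frac1{\delta n}\Big)\frac{Lf_0}T+\frac{Hf_0+\zeta^2}{\delta\sqrt n\,T}\bigg).$$

*Proof sketch.* Let $\eta^i_t=\Delta^i_t-p^i_t$ be the compression noise. The server's vector $h_t$ equals $\bar b_t-\alpha\bar e_t$, and therefore
$$v_t=(1-\beta)v_{t-1}+\beta\big(\bar m_t+\bar\eta_t-(\alpha-\rho)\bar e_t\big).$$
This is uncompressed SGD with double momentum, plus two perturbations. By Lemma 2 both are averages of $n$ uncorrelated terms.

The rate $\alpha$ governs a trade-off. A slow baseline lags behind $\nabla f_i-\nabla f$, which makes $s^i_t$ and $\eta^i_t$ large. A fast baseline amplifies $\bar e_t$. The choice $\alpha=\rho$ corresponds to the shift of DIANA. When $\beta>\rho$, we raise $\alpha$ to the geometric mean $\sqrt{\rho\beta}$, where the second perturbation still obeys the same bound as the first. The full proof is in Appendix A.3. ∎

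To state the result in rounds, define
$$T_\epsilon:=\frac{Lf_0}{\epsilon^2}\bigg(1+\frac Bn+\sqrt{\frac B{\delta n}}+\frac1{\delta n}\bigg)+\frac{Hf_0}{\delta\sqrt n\,\epsilon^2}.\tag{2}$$

**Corollary 3.** *Algorithm 2 finds an $\epsilon$-stationary point in $O\big(T_\epsilon+\frac{\zeta^2}{\delta\sqrt n\epsilon^2}\big)$ rounds. With a warm start that also sends only compressed messages, the total is $O\big(T_\epsilon+\frac1\delta\log(2+\frac{\zeta^2+Lf_0}{\epsilon^2})\big)$.*

**Remark 4 (Comparison).** Suppose every $f_i$ is $L$-smooth, so $H\le L$. Since $\sqrt{B/(\delta n)}\le B/n+1/\delta$, the quantity $T_\epsilon$ is at most a constant times (1), with no logarithm. If $B\le1/\delta$ and $n\le1/\delta^2$, then $T_\epsilon=O\big(Lf_0/(\delta\sqrt n\epsilon^2)\big)$, which is $\sqrt n$ times smaller than (1). This is consistent with the lower bound of Huang et al. because Algorithm 2 is not single-call.

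For $n=1$ we have $H=\zeta=0$ and recover the rate of Stich and Karimireddy (2020). The gain over the state of the art comes from having several workers.

**Remark 5 (Other ways to remove the bias).** The proof of Theorem II uses only that the errors $\eta^i_t$ are uncorrelated and that $\mathbb E\|\eta^i_t\|^2\le\omega\,\mathbb E\|p^i_t\|^2$ with $\omega\ge1$. It therefore applies to independent unbiased compressors.

For deterministic $\mathcal C$, the extra calls can be traded for a uniformly random orthogonal matrix $Q$, drawn afresh for each message and shared with the server. Following the scaling of Vargaftik et al. (2021), set
$$\mathcal U'(p)=\frac{\|p\|^2}{\langle\mathcal C(Qp),Qp\rangle}\,Q^\top\mathcal C(Qp).$$
Its law is invariant under orthogonal maps fixing $p$, and $\langle\mathcal U'(p),p\rangle=\|p\|^2$, so its mean is $p$. The squared cosine between $y$ and $\mathcal C(y)$ is at least $\delta$, so $\|\mathcal U'(p)\|^2\le\|p\|^2/\delta$. Theorem II then holds with one call per round. This variant is not a span method.

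## 5 Optimality of Sampled Error Feedback

Algorithm 2 is a span method with budget $2/\delta$. No larger budget gives a better rate.

**Theorem III (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $\delta\le1/2$, $L\le H\le\sqrt nL$, $\epsilon^2\le cHf_0/\sqrt n$ and $N\ge1$. There is an instance satisfying Assumptions A–C, with $\zeta=0$, on which every span method with budget $N$ needs at least $c\,T_\epsilon$ rounds to find an $\epsilon$-stationary point.*

Together with Corollary 3, this shows that the complexity of span methods with budget $N\ge2/\delta$ is $\Theta(T_\epsilon)$ in this range, whenever $\zeta^2\le Hf_0$.

**Remark 6.** The compressor in the proof is $\delta$ times an unbiased one and uses independent randomness at every call. So in this range, arbitrary $\delta$-compressors and independent unbiased compressors have the same worst-case complexity. Theorems I and III use high-dimensional instances and compressors built for the purpose. They limit what follows from Assumption A, and they are not bounds on the number of bits sent.

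## 6 Conclusion

The $1/\delta$ overhead of error feedback arises because all workers can postpone the same information. Sampling what to send makes their errors average out, for every compressor. With a baseline moving at the right speed, this gives the optimal rate for span methods.

The method costs up to $2/\delta$ local compressor calls per round in expectation, and its tuning uses the problem parameters. We have not optimized constants or run experiments. Compressed broadcasts, and the optimal rate for $H$ outside $[L,\sqrt nL]$, are not settled here.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- G. Begunov, A. Tyurin. Scalable distributed stochastic optimization via bidirectional compression: beyond pessimistic limits. arXiv:2605.07795, 2026.
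- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- I. Fatkhullin, A. Tyurin, P. Richtárik. Momentum provably improves error feedback! *NeurIPS*, 2023.
- Y. Gao, R. Islamov, S. Stich. EControl: fast distributed optimization with compression and error control. *ICLR*, 2024.
- E. Gorbunov, K. Burlachenko, Z. Li, P. Richtárik. MARINA: faster non-convex distributed learning with compression. *ICML*, 2021.
- Y. He, X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612, 2023a.
- Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: when and how much? arXiv:2305.16297, 2023b.
- S. Horváth, P. Richtárik. A better alternative to error feedback for communication-efficient distributed learning. *ICLR*, 2021.
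- X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.
- R. Iosub, K. Levy. Do compress, feel uncompressed: aggressive communication compression via double momentum. arXiv:2612.32490, 2026.
- S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.
- S. Mallat, Z. Zhang. Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.*, 1993.
- D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.*, 2011.
- K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.
- C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
- P. Richtárik, I. Sokolov, I. Fatkhullin. EF21: a new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.
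- F. Seide, H. Fu, J. Droppo, G. Li, D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*, 2014.
- S. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.
- S. Stich, S. P. Karimireddy. The error-feedback framework: SGD with delayed gradients. *JMLR*, 2020.
- R. Szlendak, A. Tyurin, P. Richtárik. Permutation compressors for provably faster distributed nonconvex optimization. *ICLR*, 2022.
- A. Tyurin, M. Pozzi, I. Ilin, P. Richtárik. Shadowheart SGD: distributed asynchronous SGD with optimal time complexity under arbitrary computation and communication heterogeneity. arXiv:2402.04785, 2024.
- A. Tyurin, P. Richtárik. DASHA: distributed nonconvex optimization with communication compression and optimal oracle complexity. *ICLR*, 2023.
- S. Vargaftik, R. Ben Basat, A. Portnoy, G. Mendelson, Y. Ben-Itzhak, M. Mitzenmacher. DRIVE: one-bit distributed mean estimation. *NeurIPS*, 2021.
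- J. Wu, W. Huang, J. Huang, T. Zhang. Error compensated quantized SGD and its applications to large-scale distributed optimization. *ICML*, 2018.
- Z. Zukerman, B. Hamoud, K. Levy. Beyond communication overhead: a multilevel Monte Carlo approach for mitigating compression bias in distributed learning. *ICML*, 2025.

# Appendix

## A Missing Proofs

### A.1 Proof of the counterexample (Theorem I)

Steps 1–5 are stated generally enough to be reused for Theorem III.

**Step 1: the chain.** Let $\mathbb R^d=V_1\oplus\dots\oplus V_K$ be an orthogonal decomposition, and write $V_{\le j}=V_1\oplus\dots\oplus V_j$ and $V_0=\{0\}$. Block $V_j$ has an orthonormal basis made of one *signal* vector $u_j$ and $d_0$ *junk* vectors. Let $Y_j$ be the span of these junk vectors and $y_j(x)$ the projection of $x$ onto $Y_j$. Set
$$\theta_j(x)=\langle x,u_j\rangle+1-\sqrt{1+\|y_j(x)\|^2},\qquad\theta_0\equiv2 .$$
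For $j\ge1$, the gradient $\nabla\theta_j=u_j-y_j/\sqrt{1+\|y_j\|^2}$ is 1-Lipschitz and has norm at most $\sqrt2$.

Fix two smooth functions on $\mathbb R$:

- $\psi$ is non-decreasing, with $\psi=0$ on $(-\infty,1]$ and $\psi=3$ on $[2,\infty)$.
- $\chi$ satisfies $-1\le\chi'\le0$, with $\chi=0$ on $[0,\infty)$ and $\chi'=-1$ on $(-\infty,-1]$.

The $j$-th *link* is $\ell_j=\chi(\theta_j-\psi(\theta_{j-1}))-\psi(\theta_{j-1})$. With $\chi'$ evaluated at $\theta_j-\psi(\theta_{j-1})$,
$$\nabla\ell_j=\chi'\,\nabla\theta_j-(1+\chi')\,\psi'(\theta_{j-1})\,\nabla\theta_{j-1}.$$
Both coefficients are non-positive. We use four properties.

- **(P1)** $\nabla\ell_j(x)$ lies in $V_{j-1}\oplus V_j$ and depends only on that part of $x$. It is bounded by an absolute constant $L_0$ and is $L_0$-Lipschitz.
- **(P2)** $\ell_j\ge-3$ and $\ell_j(0)\le0$.
- **(P3)** If $x\perp V_K$, then $\|\sum_k\nabla\ell_k(x)\|\ge1$. Indeed $\theta_K=0$, so there is a first $j$ with $\theta_j<2$. For it, $\theta_j-\psi(\theta_{j-1})<-1$, and hence $\langle\sum_k\nabla\ell_k,u_j\rangle\le-1$.
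- **(P4)** If $j\ge2$, $x\perp V_j$ and $\langle x,u_{j-1}\rangle\le\|y_{j-1}(x)\|$, then $\nabla\ell_j(x)=0$. This holds because $\theta_{j-1}<1$ and $\theta_j=0$.

The hypotheses of (P3) and (P4) are unchanged by positive scaling of $x$.

**Step 2: the losses.** Given $L'>0$, put $\lambda=4\epsilon L_0/L'$ and $K=\lfloor L'f_0/(24L_0\epsilon^2)\rfloor$. We will always have $K\ge4$, by taking $c$ small. Choose non-empty sets of workers $W_1=[n],W_2,\dots,W_K$ with $W_j\cap W_{j+1}=\emptyset$ for $j\ge2$, and let $\mu=\max_jn/|W_j|$. Define
$$f_i(x)=2\epsilon\lambda\sum_{j:\,i\in W_j}\frac n{|W_j|}\,\ell_j(x/\lambda),\qquad\text{so that}\qquad f(x)=2\epsilon\lambda\sum_j\ell_j(x/\lambda).$$

Each scaled link $2\epsilon\lambda\ell_j(\cdot/\lambda)$ is $(L'/2)$-smooth, and each block meets at most two links. So a sum $F$ of scaled links with weights $a_j$ satisfies
$$\|\nabla F(x)-\nabla F(x')\|^2\le\frac{L'^2}2\sum_ja_j^2\,\big\|(x-x')|_{V_{j-1}\oplus V_j}\big\|^2 .$$
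Hence $f$ is $L'$-smooth and each $f_i$ is $\mu L'$-smooth. The squared weight of link $j$ averages to $n/|W_j|\le\mu$ over the workers, so Assumption B holds with $H=\sqrt\mu L'$.

By (P2), $f(0)-\inf f\le6\epsilon\lambda K\le f_0$. By (P1), $\|\nabla f_i\|^2=O(\mu^2L'f_0)$. By (P4), only the common link $\ell_1$ has non-zero gradient at $0$, so $\zeta=0$.

In the *balanced* instance, $W_2,W_3,\dots$ alternate between a set of $\lfloor n/2\rfloor$ workers and its complement, and $L'=L/3$. Then $\mu\le3$.

**Step 3: the randomness.** For $v\ne0$, let $\xi(v)$ be a uniformly random junk basis vector, with a random sign, from the last block on which $v$ is non-zero. Let $\xi(0)=0$. The stochastic gradient is
$$g=\nabla f_i(x)+\sigma\,\xi(\nabla f_i(x)),$$
which satisfies Assumption C.

If $V_j$ is the last block on which $v$ is non-zero and $\langle v,u_j\rangle^2\le\|v\|^2/2$, let $v'=v-\langle v,u_j\rangle u_j$. Otherwise let $v'=v$. Define
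$$\mathcal C_1(v)=\delta v+\sqrt{\delta(1-\delta)}\,\|v\|\,\xi(v),\qquad\mathcal C_2(v)=2\delta v'+\sqrt{2\delta(1-2\delta)}\,\|v'\|\,\xi(v).$$
Their mean squared errors are $(1-\delta)\|v\|^2$ and $\|v\|^2-2\delta\|v'\|^2\le(1-\delta)\|v\|^2$. So both are $\delta$-compressors.

Generate all the $\xi$'s from one i.i.d. sequence of signs and indices, with one pair used per query or call. Fix a horizon $T$ and a budget $N$. Let $M=\lceil4nT(N+1)\rceil$ and $d_0\ge2M^2$. By Markov's inequality and a union bound, with probability at least $1/2$ at most $M$ pairs are used and their indices are distinct. We work on this event from now on.

In every block, the junk part of a gradient is a multiple of the junk part of the query point. So all vectors are supported on signal vectors and on junk vectors already drawn. Each new $\xi$ is therefore orthogonal to all earlier vectors and to the vector it is added to.

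**Step 4: stages.** A block is *opened* by the first answer with a non-zero component in it. Compressor calls never open a block. By (P4), a gradient at a point of $V_{\le j}$ lies in $V_{\le j+1}$. So blocks open in order, at most one per round.

For $2\le j<K$, *stage $j$* starts with the answer that opens $V_j$ and ends when $V_{j+1}$ opens. Call the workers in $W_j$ *holders*. During the stage, (P4) gives two facts.

- **(S1)** A holder does not own link $j+1$, so its gradient at $x$ lies in $V_{\le j}$. The $V_j$-component is a combination of $u_j$ and $y_j(x)$, with squared norm at most $8\mu^2\epsilon^2$.
- **(S2)** Suppose a non-holder has $S^i\perp u_j+w$ for some $w\in Y_j$ with $\|w\|\le1$. Then every $x\in S^i$ has $\langle x,u_j\rangle\le\|y_j(x)\|$, so its stochastic gradient lies in $V_{\le j-1}$.

Call $w$ a *shield* if it satisfies the hypothesis of (S2) for all non-holders. The stage cannot end while a shield exists.

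Suppose that in every stage a shield exists throughout the first $\lfloor\tau\rfloor$ rounds, counting the round in which the stage starts. Then the rounds in which $V_j$ and $V_{j+1}$ open differ by at least $\max\{1,\lfloor\tau\rfloor\}\ge(1+\tau)/3$. Since $K\ge4$, block $V_K$ is still closed after $T\le K(1+\tau)/6$ rounds. By (P3), $\mathbb E\|\nabla f(\hat x)\|^2\ge\frac12(2\epsilon)^2>\epsilon^2$. The method therefore needs
$$\Omega\big((1+\tau)L'f_0/\epsilon^2\big)\text{ rounds.}\tag{3}$$

**Step 5: corrections.** Let $a\in V_j$ be supported on $u_j$ and on junk vectors already drawn. Let $o+k\xi$ be a new answer in stage $j$, where $k\xi$ is its random term. To *correct* $a$ means to add $-\langle o,a\rangle\xi/k$ to it, and to do nothing if $\langle o,a\rangle=0$. If $\langle o,a\rangle\ne0$, then $o$ is non-zero on $V_j$, so $\xi\in Y_j$.

A correction has three effects. It makes $a$ orthogonal to the new answer. It preserves the inner products of $a$ with all earlier vectors. It increases $\|a\|^2$ by $\langle o,a\rangle^2/k^2$.

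In the balanced instance we maintain vectors $w,w^1,\dots,w^n\in Y_j$, with $w^i=0$ for non-holders, such that
$$S^i\perp u_j+w+w^i\quad\text{for all }i,\qquad S^k\perp w^i\quad\text{for all }k\ne i.\tag{4}$$
Just before the stage, (4) holds with all these vectors zero. As long as their norms are at most 1, the vector $w$ is a shield, and gradient queries are handled as follows.

A non-holder's answer is orthogonal to $V_j$ by (S2), so nothing changes. Suppose holder $i$ queries $x\in S^i$. For $k\ne i$ we have $\langle y_j(x),w^k\rangle=\langle x,w^k\rangle=0$, so by (S1) the answer is orthogonal to $w^k$. We correct $u_j+w+w^i$ and put the change into $w^i$. This restores (4). Since $\|u_j+w+w^i\|^2\le5$, it increases $\|w^i\|^2$ by at most
$$\nu:=360\,\epsilon^2/\sigma^2 .$$

**Step 6: single-call methods.** Take the balanced instance with $\mathcal C_2$, and keep $w=0$. Suppose worker $i$ compresses $v\in S^i$ while $\|w^i\|\le1$. By (4),
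$$|\langle v,u_j\rangle|=|\langle v,w^i\rangle|\le\|y_j(v)\|,$$
so $\langle v,u_j\rangle^2\le\|v\|^2/2$. Thus either $v\perp V_j$ or $\mathcal C_2$ deletes the $u_j$-component. In both cases the message is orthogonal to $u_j$.

The message is also orthogonal to $w^k$ for $k\ne i$, because $\langle v',w^k\rangle=\langle v,w^k\rangle=0$. After we correct $w^i$, the message can be added to every subspace without violating (4). The correction increases $\|w^i\|^2$ by at most $\frac{2\delta}{1-2\delta}\|w^i\|^2\le4\delta\|w^i\|^2$.

Each worker makes one query and one call per round. After $s$ rounds of the stage,
$$\|w^i\|^2\le\nu\sum_{r=1}^s(1+4\delta)^r\le\frac\nu{2\delta}\big(e^{4\delta s}-1\big).$$
This is at most 1 for $s\le\tau:=\frac1{4\delta}\log(1+\delta B/180)$. By concavity, $\tau\ge\frac1{720\delta}\log(1+\delta B)$. Now (3) proves the theorem. ∎

### A.2 Proof that sampling removes the bias (Lemma 2)

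If $\delta=1$, then $\mathcal U(p)=p$. Let $\delta<1$, and continue the recursion of Algorithm 1 for all $j\ge0$.

The vector $c_j$ is the point of $\operatorname{span}\{\mathcal C(r_j)\}$ closest to $r_j$, so $\|r_{j+1}\|\le\|r_j-\mathcal C(r_j)\|$. Therefore
$$R_j:=\mathbb E\|r_j\|^2\le q^{2j}\|p\|^2 .$$
By Pythagoras, $\mathbb E\|c_j\|^2=R_j-R_{j+1}$. Hence $\sum_j\mathbb E\|c_j\|$ and $\sum_j\mathbb E\|r_j\|$ are finite, and almost surely $\sum_jc_j$ converges absolutely to $p$. Averaging over $J$ alone gives $\sum_j\pi_j\,c_j/\pi_j=p$.

For the second moment, sum by parts using $1/\pi_j-1/\pi_{j-1}=q^{-j}$:
$$\mathbb E\|\mathcal U(p)\|^2=\sum_{j\ge0}\frac{R_j-R_{j+1}}{\pi_j}=\frac{R_0}{1-q}+\sum_{j\ge1}q^{-j}R_j\le\frac{1+q}{1-q}\|p\|^2=\frac{(1+q)^2}\delta\|p\|^2 .$$
Finally, $\mathbb E[J+1]=1/(1-q)=(1+q)/\delta\le2/\delta$. ∎

### A.3 Proof of non-convex convergence (Theorem II)

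**Notation.** For a random sequence $y=(y_0,\dots,y_{T-1})$, let $\|y\|_T^2=\sum_t\mathbb E\|y_t\|^2$. If the sequence carries a worker index, we also average over $i$. All such norms below are finite, by induction on $t$.

Define the delay $(Dy)_t=y_{t-1}$, with $y_{-1}=0$. For $\theta\in(0,1]$, define the moving average $(M_\theta y)_t=\theta\sum_{k\le t}(1-\theta)^{t-k}y_k$. These operators commute.

**Lemma 7.**

1. *$\|Dy\|_T\le\|y\|_T$ and $\|M_\theta y\|_T\le\|y\|_T$.*
2. *If $\mathbb E\langle y_t,y_k\rangle=0$ for all $t\ne k$, then $\|M_\theta y\|_T\le\sqrt\theta\,\|y\|_T$.*
3. *Both $\|(I-M_\theta)y\|_T$ and $\|(I-DM_\theta)y\|_T$ are at most*
$$\frac{(\mathbb E\|y_0\|^2)^{1/2}}{\sqrt\theta}+\frac1\theta\Big(\sum_{t=1}^{T-1}\mathbb E\|y_t-y_{t-1}\|^2\Big)^{1/2}.$$

*Proof.* Part 1 is the triangle inequality applied to $M_\theta=\theta\sum_k(1-\theta)^kD^k$. Part 2 follows by expanding the square, since $\theta^2\sum_k(1-\theta)^{2k}=\theta/(2-\theta)\le\theta$. For part 3, the identity $M_\theta=(1-\theta)DM_\theta+\theta I$ gives
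$$I-DM_\theta=\tfrac1\theta M_\theta(I-D),\qquad I-M_\theta=\tfrac{1-\theta}\theta M_\theta(I-D).$$
Split $(I-D)y$ into its entry at $t=0$ and the rest. Apply part 2 to the first piece and part 1 to the second. ∎

Write
$$G_t=\nabla f(x_t),\qquad G^i_t=\nabla f_i(x_t),\qquad\xi^i_t=g^i_t-G^i_t,\qquad\eta^i_t=\Delta^i_t-p^i_t,\qquad V=\|v\|_T .$$
By Assumption C, the $\xi^i_t$ are uncorrelated for distinct pairs $(i,t)$. Hence $\|\bar\xi\|_T\le\sigma\sqrt{T/n}$ and $\|\xi^i-\bar\xi\|_T\le\sigma\sqrt T$.

Now condition on the past, on the gradients of round $t$, and on all compressor seeds of round $t$. The $\eta^i_t$ then depend only on the workers' own indices $J$. So they are independent across $i$, and they have mean zero by Lemma 2. The $\eta^i_t$ are thus also uncorrelated for distinct $(i,t)$, and
$$\|\bar\eta\|_T=\|\eta^i\|_T/\sqrt n,\qquad\|\eta^i\|_T\le\sqrt\omega\,\|p^i\|_T .\tag{5}$$

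We have $\|G_0\|^2\le2Lf_0$ and $x_{t+1}-x_t=-\gamma v_t$. So Lemma 7(3) and Assumption B give
$$\|(I-M_\beta)G\|_T,\ \|(I-DM_\beta)G\|_T\le A:=\sqrt{\frac{2Lf_0}\beta}+\frac{L\gamma V}\beta,\tag{6}$$
$$\|(I-DM_\alpha)(G^i-G)\|_T\le A':=\frac\zeta{\sqrt\alpha}+\frac{H\gamma V}\alpha .\tag{7}$$

**Step 1: the error is bounded.** Lines 3 and 4 of Algorithm 2 give $e^i_{t+1}=(1-\rho)e^i_t-\eta^i_t$, that is, $\rho e^i=-DM_\rho\eta^i$. By Lemma 7(2),
$$\|e^i\|_T\le\|\eta^i\|_T/\sqrt\rho,\qquad\|\bar e\|_T\le\|\bar\eta\|_T/\sqrt\rho .\tag{8}$$
With (5) this yields $\|\eta^i\|_T\le\sqrt\omega\,\|s^i\|_T+\sqrt{\omega\rho}\,\|\eta^i\|_T$. Since $\omega\rho=1/4$,
$$\|\eta^i\|_T\le2\sqrt\omega\,\|s^i\|_T .\tag{9}$$

**Step 2: what the server computes.** Both $\bar b_t-h_t$ and $\alpha\bar e_t$ start at zero and have increments $\alpha(\bar s_t-\bar\Delta_t)$, so they are equal. Therefore
$$h_t+\bar\Delta_t=(\bar b_t-\alpha\bar e_t)+(\bar s_t+\rho\bar e_t+\bar\eta_t)=\bar m_t-v_{t-1}+\bar\eta_t-(\alpha-\rho)\bar e_t .$$
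Substituting into line 5 gives
$$v=M_\beta\bar m+z,\qquad\bar m=M_\beta(G+\bar\xi),\qquad z:=M_\beta\big(\bar\eta-(\alpha-\rho)\bar e\big).\tag{10}$$
Since $0\le\alpha-\rho\le\sqrt{\rho\beta}$, Lemma 7 and (8) give $\|z\|_T\le2\sqrt\beta\,\|\bar\eta\|_T$. By (5) and (9),
$$\|z\|_T\le\kappa\,\|s^i\|_T,\qquad\kappa:=4\sqrt{\beta\omega/n}.\tag{11}$$
The choice of parameters ensures
$$\kappa\le\frac14,\qquad\frac\kappa\alpha\le\frac\kappa{\sqrt{\rho\beta}}=\frac{8\omega}{\sqrt n}.\tag{12}$$

**Step 3: the inputs are small.** Lines 2 and 4 give $b^i=DM_\alpha(m^i-Dv)$. Hence
$$s^i=(I-DM_\alpha)\big[M_\beta(G^i-G)+M_\beta(\xi^i-\bar\xi)+(\bar m-Dv)\big].$$
The first term contributes at most $A'$, by (7). The operator $I-DM_\alpha$ has norm at most 2, so the second term contributes at most $2\sigma\sqrt{\beta T}$. For the third term, (10) gives
$$\bar m-Dv=(I-DM_\beta)M_\beta(G+\bar\xi)-Dz .$$
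By (6) and Lemma 7, this has norm at most $A+2\sigma\sqrt{\beta T}+\|z\|_T$. Altogether,
$$\|s^i\|_T\le A'+6\sigma\sqrt{\beta T}+2A+2\|z\|_T .$$
Insert this into (11) and use $\kappa\le1/4$:
$$\|z\|_T\le A+2\kappa A'+12\kappa\sigma\sqrt{\beta T}.\tag{13}$$

**Step 4: the direction is accurate.** By (10),
$$v-G=-(I+M_\beta)(I-M_\beta)G+M_\beta^2\bar\xi+z .$$
Using (6) and (13),
$$\|v-G\|_T\le3A+2\kappa A'+\sigma\sqrt{\beta T/n}+12\kappa\sigma\sqrt{\beta T}.$$
The coefficient of $V$ on the right is $\gamma(3L/\beta+2\kappa H/\alpha)$. By (12) and the choice of $\gamma$, it is at most $1/2$. So $\|v-G\|_T\le V/2+R$, where
$$R=3\sqrt{2Lf_0/\beta}+\sigma\sqrt{\beta T/n}+12\kappa\sigma\sqrt{\beta T}+2\kappa\zeta/\sqrt\alpha .$$

**Step 5: descent.** Smoothness and $\gamma L\le1/2$ give
$$f(x_{t+1})\le f(x_t)-\frac\gamma2\|G_t\|^2-\frac\gamma4\|v_t\|^2+\frac\gamma2\|v_t-G_t\|^2 .$$
Summing over $t$ and taking expectations,
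$$\|G\|_T^2+\frac{V^2}2\le\frac{2f_0}\gamma+\Big(\frac V2+R\Big)^2\le\frac{2f_0}\gamma+\frac{V^2}2+2R^2 .$$
Cancel $V^2/2$, bound $R^2$ by four times the sum of the squares of its terms, and substitute $\gamma$:
$$\frac{\|G\|_T^2}T\le\frac{156Lf_0}{\beta T}+\frac{8\beta\sigma^2}n+\frac{18432\,\omega\beta^2\sigma^2}n+\frac{64\,\omega Hf_0}{\sqrt n\,T}+\frac{32\kappa^2\zeta^2}{\alpha T}.\tag{14}$$
By (12), $32\kappa^2/\alpha\le64\omega/\sqrt n$, which proves the first claim.

For the second claim, bound $1/\beta$ by the sum of the reciprocals of its four candidate values. In the two noise terms, bound $\beta$ by the third and the fourth candidate respectively. ∎

### A.4 Proof of the round complexity (Corollary 3)

If $\epsilon^2\ge2Lf_0$, output $x_0$. Otherwise take $1/\beta=C\big(1+\omega/n+B/n+\sqrt{\omega B/n}\big)$ for a large absolute constant $C$, and output a uniformly random iterate. The two noise terms in Theorem II then sum to at most $\epsilon^2/4$. The first claim follows by choosing $T$ so that the other two terms sum to at most $\epsilon^2/2$.

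For the warm start, take $T=\lceil C'(T_\epsilon+\omega)\rceil$ with $C'$ large, so that $T\ge\max\{1/\beta,1/\alpha\}$. Each worker first spends $T$ rounds averaging stochastic gradients at $x_0$ into a vector $\hat g^i$. It then runs the recursion of Algorithm 1 on $\hat g^i$ and sends the first
$$k=\big\lceil\delta^{-1}\log\big(2+(\zeta^2+2Lf_0)/\epsilon^2\big)\big\rceil$$
pieces $c_j$, one per round. Let $a^i$ be their sum. The server broadcasts $\bar a$.

Now run Algorithm 2 on the losses $f_i(x)-\langle a^i-\bar a,x\rangle$. This leaves $f$, $H$ and $\sigma$ unchanged. By the bound on $R_k$ in A.2, the new initial dissimilarity $\tilde\zeta$ satisfies
$$\mathbb E\tilde\zeta^2\le\frac1n\sum_i\mathbb E\|\nabla f_i(x_0)-a^i\|^2\le\frac{2\sigma^2}T+2e^{-\delta k}\Big(\zeta^2+2Lf_0+\frac{\sigma^2}T\Big)\le\frac{4\sigma^2}T+2\epsilon^2 .$$
Apply (14) conditionally on the warm start. Since $1/(\alpha T^2)\le\beta$, its last term has expectation at most
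$$\frac{2048\,\omega\beta^2\sigma^2}n+\frac{128\,\omega\epsilon^2}T\le\frac{\epsilon^2}4 .$$
For large $C'$, the first and fourth terms of (14) sum to at most $\epsilon^2/2$. The total number of rounds is $2T+k$. ∎

### A.5 Proof of optimality (Theorem III)

We use Steps 1–5 of A.1 with the compressor $\mathcal C_1$. In each of three cases we keep a shield for $\lfloor\tau\rfloor$ rounds and apply (3). If $\sigma=0$, we skip cases (a) and (c) and apply (3) with $\tau=0$ to the balanced instance. That instance is admissible because $\sqrt\mu L'\le L\le H$.

One observation is used throughout. If $v$ is orthogonal to a vector supported on signal vectors and junk already drawn, then so is $\mathcal C_1(v)$. Calls whose answers are not sent therefore never require a correction.

**(a) Gradient noise.** In the balanced instance, maintain $S^i\perp u_j+w$ for all workers. Compressor calls and messages preserve this. While $\|w\|\le1$, each query by a holder requires a correction that increases $\|w\|^2$ by at most $72\epsilon^2\cdot2/\sigma^2\le\nu$. We can take $\tau=1/(n\nu)$, and (3) gives
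$$\Omega\big((1+B/n)\,Lf_0/\epsilon^2\big).$$

**(b) Heterogeneity.** Let $W_2,W_3,\dots$ alternate between $\{1\}$ and $\{2\}$, so that $\mu=n$. Take $L'=H/\sqrt n\le L$. Maintain $S^i\perp u_j+w$ for the non-holders only. By (S2), only the message of the single holder requires a correction. While $\|w\|\le1$, it increases $\|w\|^2$ by at most $\frac\delta{1-\delta}\|u_j+w\|^2\le4\delta$. We can take $\tau=1/(4\delta)$, and (3) gives
$$\Omega\big(Hf_0/(\delta\sqrt n\,\epsilon^2)\big).$$
Since $H\ge L$, this also covers the term $Lf_0/(\delta n\epsilon^2)$.

**(c) Noise and compression together.** In the balanced instance, maintain (4), handling queries as in Step 5. Suppose worker $i$ sends $\mathcal C_1(v)$. By (4), the message is orthogonal to $w^k$ for $k\ne i$, and
$$\langle v,u_j+w\rangle=-\langle v,w^i\rangle .$$
Correct both $u_j+w$ and $w^i$. The message is then orthogonal to $u_j+w$ and to every $w^k$, so (4) survives its delivery. Each of $\|w\|^2$ and $\|w^i\|^2$ grows by at most $\frac\delta{1-\delta}\|w^i\|^2\le2\delta\|w^i\|^2$.

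After $s\le1/(2\delta)$ rounds, as long as all norms are at most 1,
$$\|w^i\|^2\le s\nu(1+2\delta)^s\le3s\nu,\qquad\|w\|^2\le sn\cdot2\delta\cdot3s\nu=6n\delta\nu s^2 .$$
We can therefore take
$$\tau=\min\Big\{\frac1{2\delta},\frac1{3\nu},\frac1{\sqrt{6n\delta\nu}}\Big\}=\Omega\big(\min\{1/\delta,\,B,\,X\}\big),\qquad X:=\sqrt{B/(\delta n)} .$$
If $X$ is the smallest of the three, (3) gives $\Omega(XLf_0/\epsilon^2)$. If $X>1/\delta$, then $X<\delta X^2=B/n$, which is covered by (a). If $X>B$, then $X<X^2/B=1/(\delta n)$, which is covered by (b).

Every term of (2) is thus at most a constant times one of these lower bounds. The instance with the largest bound proves the theorem. ∎
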